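# Dynamic Explainable Clustering with $1+\varepsilon$ Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarychev, Papanikolaou, and Shan (2025) asked how to maintain a threshold tree that explains a clustering while centers are inserted and deleted. For $k$-medians under the $\ell_p$ norm, they obtained competitive ratio $\tilde O(p(\log k)^{1+1/p-1/p^2})$ with $O(\log k)$ amortized recourse.

We show that one edit of the tree per update, the trivial minimum, is almost enough. For every fixed finite $p\ge1$ and $\varepsilon>0$, our algorithm makes at most $1+\varepsilon$ edits in expectation at each update. Its competitive ratio is $O(\log k\log\log k)$, within a $\log\log k$ factor of the static lower bound. For explainable $k$-means, we obtain the same recourse with the nearly optimal ratio $O(k\log^4k)$. The $\varepsilon$ cannot be removed: for $p>1$, every $k$-medians algorithm that always makes exactly one edit has ratio $\Omega(k^{1-1/p})$.

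## 1 Introduction

An explanation is useful only if people can keep relying on it. When a clustering gains or loses one cluster, its users would like the explanation to gain or lose one rule. This paper asks how much clustering quality such stability costs.

We use the model of Dasgupta, Frost, Moshkovitz, and Rashtchian (2020). A *threshold tree* for a set $C\subset\mathbb R^d$ of $k$ centers is a binary tree whose internal nodes hold cuts $(i,\theta)$. A cut sends $x$ left if $x_i<\theta$ and right otherwise. The tree has $k$ leaves, and each is labeled by the unique center that reaches it. Let $\mathcal T(x)$ be the label of the leaf reached by $x$. A random tree has *competitive ratio* $\alpha$ for $k$-medians under $\ell_p$ if
$$\mathbf E\|x-\mathcal T(x)\|_p\le\alpha\min_{c\in C}\|x-c\|_p\qquad\text{for all }x\in\mathbb R^d .$$
Its expected cost on any data set is then at most $\alpha$ times the cost of $C$. For $k$-means, the distances are replaced by squared Euclidean distances.

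The static problem has been studied extensively. Under $\ell_1$, the optimal ratio is $\Theta(\log k)$ (Dasgupta et al., 2020; Gupta et al., 2023; Makarychev and Shan, 2023). For $k$-means, there is a lower bound of $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022) and an upper bound of $O(k\log\log k)$ (Gupta et al., 2023). Makarychev and Shan (2021) obtained $\tilde O(\log^{3/2}k)$ for $k$-medians under $\ell_2$.

The closest work is that of Makarychev, Papanikolaou, and Shan (2025), henceforth MPS. They proved an upper bound for every finite $p$ and a lower bound of $\Omega(\log k)$. They also introduced the dynamic problem, in which a sequence of requests, fixed in advance, inserts and deletes centers.

We measure the change in a tree by *edits* of three kinds:

- add a leaf together with a new parent node;
- remove a leaf together with its parent node;
- *move* a subtree, by splicing out its parent node and reattaching the subtree under a new parent node.

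A new parent node may hold any cut, and it is placed on an edge or above the root. Each edit changes $O(1)$ nodes and pointers. The *recourse* of a request is the least number of edits that turns the old tree into the new one. It is always at least $1$.

Our results for fixed $p$ and $\varepsilon$ are as follows.

| Objective | Source | Competitive ratio | Recourse |
|---|---|---|---|
| $k$-medians, $\ell_p$ | MPS | $O((\log k)^{1+1/p-1/p^2}\log\log k)$ | $O(\log k)$ amortized |
| $k$-medians, $\ell_p$ | Theorem 5.1 | $O(\log k\log\log k)$ | $1+\varepsilon$ expected, at each request |
| $k$-means | Theorem 5.2 | $O(k\log^4k)$ | $1+\varepsilon$ expected, at each request |
| $k$-medians, $\ell_p$ | Theorem 4.1 | $\Omega(k^{1-1/p})$ | always $1$ |

To our knowledge, Theorem 5.2 is the first dynamic guarantee for explainable $k$-means.

In both algorithms, a request causes a single edit with probability at least $1-\varepsilon$. In that case the tree behaves like a Voronoi diagram: an insertion reassigns points only to the new center, and a deletion reassigns only the points of the deleted center.

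For $p=1$, one edit always suffices. The random threshold tree of $C$ is a restriction of the random threshold tree of $C\cup\{c\}$, a property familiar from Mondrian trees (Roy and Teh, 2008) and random cut forests (Guha et al., 2016). Theorem 4.1 shows that no such construction has polylogarithmic ratio for any fixed $p>1$.

Our algorithms can be run on the centers produced by a dynamic clustering algorithm, such as those of Bhattacharya et al. (2025) or Fan (2026). The expected number of edits is then at most $1+\varepsilon$ times the expected number of center changes.

The bounds of MPS remain better in two respects. Their ratio is linear in $p$, while ours is polynomial in $p$. Their amortized update time is $O(d\log^3k)$, while our expected update time is $O(d\log k\log^3(k\Phi))$ for aspect ratio $\Phi$. Our ratio and recourse do not depend on $\Phi$ or $d$.

### 1.1 Techniques

We draw cuts with density proportional to $|\theta-m_i|^{p-1}$ around an *anchor* $m$, and we bound the cost of a bad cut using a *fallback center*. Both ideas come from Makarychev and Shan (2021) and MPS. The timestamps on cuts follow Gupta et al. (2023), Makarychev and Shan (2023), and MPS.

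The difficulty is that anchors must follow the centers, while changing an anchor changes the tree below it. In MPS, each of $O(\log k)$ recursion levels contributes constant amortized recourse. We avoid this in three ways.

**Independent branches.** A *trunk* of nested partitions always uses the oldest center of a cell to update its anchor, so insertions never disturb it. Its anchors may be poor, so we apply its cuts late, when they do little harm. Short *branches*, each covering $O(\log\log k)$ scales, grow from the trunk and use better anchors. No branch depends on another. A change in a branch therefore leaves most of the finer structure intact.

**Slow sampling.** In a branch, each center has a weight that bounds the probability that a change of anchor forces us to move it. We choose the center that guides the anchor by weighted reservoir sampling (cf. Vitter, 1985), slowed by a factor $\Gamma=O(\varepsilon^{-1}\log\log k)$. This divides the excess recourse by $\Gamma$, and the sampled distribution stays within relative entropy $2\Gamma$ of the weights. An entropy argument then bounds the total error of the anchors by a telescoping sum, in the spirit of Fakcharoenphol et al. (2004).

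**Margins.** We restart whenever a cut falls extremely close to a center. This is rare, and it ensures that only $O(\log k)$ scales matter to each data point. With wider margins, the trunk alone handles $k$-means. Keeping cuts away from centers is also central to static algorithms for $k$-means, such as that of Charikar and Hu (2022).

## 2 Algorithm

Write $\|\cdot\|$ for the $\ell_p$ norm, where $1\le p<\infty$, and let $\varepsilon\in(0,1)$. The dynamic algorithm runs in phases, which we define in Section 5. Within a phase it remembers deleted centers. Let $Z=(z_1,\dots,z_n)$ be the distinct centers seen in the phase, oldest first, and let $C\subseteq Z$ be the current centers. We are given $N\ge\max\{n,p,N_0\}$, where $N_0$ is a large absolute constant. This section defines the tree as a function of $Z$, $C$, and a random seed.

**Parameters.** Set
$$L=20\ln N,\quad H=40L,\quad K=100p^2H,\quad \eta=N^{-10},\quad \lambda_j=(9/8)^j,\quad \rho_j=\lambda_j^{-1/p}.$$
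Let $W=\Theta(p\log K)$ be the least integer with $A:=(9/8)^{W/p}\ge K^4$. Let $\Gamma=C_0W/\varepsilon$, where $C_0$ is a large absolute constant.

**Cuts.** Let $\mu_m$ be the measure on cuts that has density $p|\theta-m_i|^{p-1}$ in coordinate $i$. With $\psi(a)=\operatorname{sgn}(a)|a|^p$, the cuts separating $x$ and $z$ have measure
$$\mu_m(x,z)=\sum_i|\psi(x_i-m_i)-\psi(z_i-m_i)|.$$
This is a metric. The inequality $|\psi(a)-\psi(b)|\ge2^{1-p}|a-b|^p$ and Hölder's inequality along the segment from $x$ to $z$ give
$$2^{1-p}\|x-z\|^p\le\mu_m(x,z)\le p\|x-z\|\max\{\|x-m\|,\|z-m\|\}^{p-1}.\tag{1}$$

**Steps.** The *trunk* has one step at each level $j\in\mathbb Z$. For each $b\in\mathbb Z$, *branch* $b$ has one step at each of the levels $(b-2)W+1,\dots,bW$. Thus every level has three steps. We write $\lambda_s,\rho_s$ for the parameters at the level of step $s$.

The predecessor of the first step of branch $b$ is the trunk step at level $(b-2)W$. The predecessor of any other step is the previous step of its own trunk or branch. The iterated predecessors of a step are its *ancestors*.

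The seed contains, for every step $s$, a Poisson process $\Pi_s$ of *offsets* $(i,u)$ with intensity $\lambda_s\mu_0$. Each offset has a uniform timestamp in $[0,1]$. The seed also contains uniform variables $U_{s,z}\in[0,1]$ for $z\in Z$. All of these are independent.

**Weights.** For $z\ne z_1$, let $\pi(z)$ be the nearest older point and let $\delta(z)=\|z-\pi(z)\|$. Put $w_b(z_1)=1$ and
$$w_b(z)=\min\Big\{1,\;K^2\sqrt{\delta(z)/\rho_{bW}}\Big\}.$$
Then
$$w_b(z)\ge\min\{1,K\delta(z)/\rho_{bW}\},\qquad w_b(z)\ge w_{b+3}(z)/A^2.\tag{2}$$
For $z\in S\subseteq Z$, let $w_b(z,S)=w_b(z)$ if $\pi(z)\in S$, and let $w_b(z,S)=1$ otherwise. Put $V_b(S)=\sum_{z\in S}w_b(z,S)$. The oldest point of $S$ has weight $1$, so $1\le V_b(S)\le N$. Let $S_{\le z}$ consist of $z$ and the older points of $S$.

**Cells.** Each step receives from its predecessor a partition of $Z$ into *input cells*, each with an anchor. It processes every input cell as follows.

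> **Procedure Partition_Cell**
>
> **Input:** a step $s$ and a cell $S$ with inherited anchor $m^-$.
>
> 1. Choose a *pivot* $z^*\in S$. In the trunk, take the oldest point. In branch $b$, take the youngest $z$ with
> $$U_{s,z}\le\frac{w_b(z,S)}{\Gamma\,V_b(S_{\le z})},$$
> or the oldest point if there is no such $z$.
> 2. Set the anchor $m=m^-+(z^*-m^-)/(2p)$.
> 3. The *cuts of $S$* are $(i,m_i+u)$ for $(i,u)\in\Pi_s$.
>
> **Output:** the classes into which these cuts divide $S$, each with anchor $m$.

Anchors stay in the convex hull of $Z$. Almost surely, all sufficiently low levels have no offset with $|u|\le\operatorname{diam}Z$. We start the trunk at any such level, with the single cell $Z$ and anchor $z_1$. The result does not depend on this choice.

**The tree.** We *schedule* the steps in the order
$$\dots,\ \text{branch }b,\ \ \text{trunk levels }(b-2)W+1,\dots,(b-1)W,\ \ \text{branch }b+1,\ \dots$$
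Start with one leaf holding $C$. Every step comes after its ancestors, so when step $s$ begins, the centers of each leaf lie in one input cell of $s$. Apply the cuts of that cell in timestamp order, keeping a cut at a leaf only if it separates two of the leaf's centers. The result is $\mathcal T$. Equivalently, $\mathcal T$ is the tree for $Z$ with the leaves in $Z\setminus C$ removed.

**Good runs.** For a cell $S$ with anchor $m$, call a cut $(i,\theta)$ *close* to $z$ if $|\theta-z_i|<\eta|\theta-m_i|$. The run is *good* if two conditions hold at every step $s$.

- **(G1)** If $z'$ is the oldest point in the output cell of $z$, then $\lambda_s\mu_m(z,z')\le L/2$.
- **(G2)** No cut of an input cell $S$ both splits $S$ and is close to a point of $S$.

By (1), condition (G1) implies that any two points of an output cell satisfy
$$\lambda_s\mu_m(z,z')\le L,\qquad\|z-z'\|\le2L^{1/p}\rho_s.\tag{3}$$
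A step is *sound* if (G1) holds at all its ancestors. The soundness, input cells, and anchors of $s$ do not depend on $\Pi_s$.

## 3 Analysis of approximation factor

**Theorem 3.1.** *For every nonempty $C\subseteq Z$ and every $x\in\mathbb R^d$,*
$$\mathbf E\big[\|x-\mathcal T(x)\|\,\mathbf 1\{\text{good}\}\big]\le O(p^2L\Gamma)\min_{c\in C}\|x-c\|.$$

Fix $x\notin C$ and its nearest center $c\in C$. Put $v=x-c$ and $D=\|v\|$. Let $m^s$ be the anchor of the cell of $c$ at step $s$, and let $h_s=\lambda_s\|c-m^s\|^p$.

Let $\ell(s)$ be the highest level of a step scheduled before $s$. Define $\sigma_s=\rho_{\ell(s)}$ and $\gamma_s=\sigma_s/\rho_s$. The schedule has the following properties.

- The level of $s$ is at most $\ell(s)+1$, so $\gamma_s\le9/8$.
- Every trunk step has $\gamma_s\le1/A$.
- For $r\le W/2$, the $r$-th step of a branch has $\gamma_s\le A^{-1/2}$.

The main lemma says that the anchors in branches are close to $c$ on average.

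**Lemma 3.2 (anchors).** *Summing over the steps of any $B$ consecutive branches,*
$$\mathbf E\sum_s\gamma_sh_s\mathbf 1\{s\text{ is sound}\}=O(L+BW\Gamma).$$

Let $\mathcal E_s$ be the event that (G1) holds at all steps scheduled before $s$. On $\mathcal E_s$, the centers of each leaf have diameter at most $2L^{1/p}\sigma_s$ when $s$ begins. Call $s$ *early* if $\sigma_s\ge2pD$.

Consider a cut $\omega$ that separates $x$ from $c$. Among the centers that share the leaf of $c$ when $s$ begins and lie on the same side of $\omega$ as $x$, the *fallback center* is the one nearest to $x$. Let $M_s(\omega)$ be its distance to $x$, and put
$$\varphi_s(\omega)=\min\Big\{1,\sqrt{KM_s(\omega)/\sigma_s}\Big\}.$$
If there is no such center or $\mathcal E_s$ fails, put $\varphi_s(\omega)=0$. Let $\Omega_s$ be the set of cuts that separate $x$ from $c$ and are not close to $c$ with respect to $m^s$.

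**Lemma 3.3 (penalties).** *For an early step $s$, the expected cost of $x$ on the event that the run is good and $\mathcal T$ separates $x$ from $c$ at step $s$ is at most*
$$O(L^{1/p}\sigma_s)\;\mathbf E\int_{\Omega_s}\varphi_s(\omega)\,\lambda_s\,\mu_{m^s}(d\omega).$$
*Moreover, $\sum_{s\text{ early}}\gamma_s\varphi_s(\omega)^p=O(pW)$ for every $\omega$ and every seed.*

We first derive the theorem from these lemmas.

*Proof of Theorem 3.1.* If the run is good and $x$ stays with $c$ through all early steps, its cost is at most $D+4pL^{1/p}D$. It remains to sum the bound of Lemma 3.3 over early steps.

Write $\omega=(i,\theta)$ with $\theta=c_i+\tau v_i$ and $\tau\in[0,1]$. Then
$$\sigma_s\lambda_s\,\mu_{m^s}(d\omega)=p\,\gamma_s|v_i|\big(\lambda_s|\theta-m^s_i|^p\big)^{1-1/p}d\tau .$$
Define
$$Y_s=\mathbf 1\{\mathcal E_s\}\sum_i\int_0^1\lambda_s|\theta-m^s_i|^p\,\mathbf 1\{\omega\in\Omega_s\}\,d\tau .$$
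Apply Hölder's inequality jointly over the seed and $(s,i,\tau)$, with weights $\gamma_s$. By the second part of Lemma 3.3, the sum is at most
$$O(pL^{1/p})\cdot(pW)^{1/p}D\cdot\Big(\mathbf E\sum_{s\text{ early}}\gamma_sY_s\Big)^{1-1/p}.\tag{4}$$

Cuts in $\Omega_s$ satisfy $|\theta-m_i^s|\le|v_i|/\eta$, so $Y_s\le\lambda_s(D/\eta)^p$. Hence the steps with $\rho_s>D/\eta$ contribute a geometric series with sum $O(1)$.

The other early steps have $pD\le\rho_s\le D/\eta$, so they occupy $O(pL)$ consecutive levels. For these steps,
$$Y_s\le\mathbf 1\{\mathcal E_s\}\,(h_s^{1/p}+1/p)^p\le e\,(1+h_s)\,\mathbf 1\{s\text{ is sound}\}.$$
Each trunk step contributes $O(1)$, because $\gamma_s\le1/A$ and $h_s\le H$ by Lemma 3.4 below. The branch steps lie in $B$ consecutive branches with $BW=O(W+pL)=O(pL)$. By Lemma 3.2 they contribute $O(pL\Gamma)$. Since $W\le\Gamma$, expression (4) is $O(p^2L\Gamma)D$. ∎

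### 3.1 Radius and diameter bounds

The next three lemmas are proved in Appendix A.1. We say that step $s$ *cuts $x$ from $z\in Z$* if some cut of the input cell of $z$ separates them.

**Lemma 3.4.** *Let $s^-$ be the predecessor of $s$. In Partition_Cell, every $z\in S$ satisfies*
$$\lambda_s\|z-m\|^p\le0.9\,\lambda_{s^-}\|z-m^-\|^p+4\lambda_{s^-}\mu_{m^-}(z,z^*).\tag{5}$$
*If $s$ is sound, then all $z,z'\in S$ satisfy*
$$\lambda_s\|z-m\|^p\le H,\qquad\|z-z'\|\le3L\rho_s,\qquad\lambda_s\mu_m(z,z')\le pH\|z-z'\|/\rho_s.$$

**Lemma 3.5.** *Condition on all of the seed except $\Pi_s$. For any $x\in\mathbb R^d$ and $z\in Z$, the probability that $s$ is sound and cuts $x$ from $z$ is at most $3pH\|x-z\|/\rho_s$. Over all steps of level at most $j$, these bounds sum to at most $K\|x-z\|/\rho_j$.*

**Lemma 3.6.** *With probability at least $1-N^{-2}$, the runs on all prefixes of $Z$ are good.*

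### 3.2 Anchor lemma

We first show that slow sampling stays close to weighted sampling.

**Lemma 3.7.** *In branch $b$, the distribution $\nu$ of the pivot of a given cell $S$ satisfies*
$$\sum_{z\in S}\nu(z)\ln\frac{\nu(z)V_b(S)}{w_b(z,S)}\le2\Gamma.$$

*Proof.* List the weights in order of age as $w_1=1,w_2,\dots$. Let $V_i$ be their partial sums and $V$ their total. Let $I$ be the index of the pivot. Since $\nu(i)\le w_i/V_i$, the left side is at most $\mathbf E\ln(V/V_I)$.

For $l\ge2$ we have $V_l\le2V_{l-1}$, so $\ln(V_l/V_{l-1})\le2w_l/V_l$. Therefore
$$\Pr\{I\le i\}=\prod_{l>i}\Big(1-\frac{w_l}{\Gamma V_l}\Big)\le(V_i/V)^{1/(2\Gamma)}.$$
Thus $\Pr\{\ln(V/V_I)\ge a\}\le e^{-a/(2\Gamma)}$ for all $a\ge0$. Integrate over $a$. ∎

*Proof of Lemma 3.2.* Fix a branch $b$ and number its steps $r=1,\dots,2W$. Let $I_r$ indicate that step $r$ is sound; this sequence is nonincreasing. Let $S_r$ be the input cell of $c$, and put $V_r=V_b(S_r)$. For $r<2W$, put
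$$g_r=\lambda_r\,\mu_{m^r}(c,\text{ pivot of }S_{r+1}),$$
where the subscript $r$ refers to the step.

Iterating (5) from $I_1h_1\le H$ gives
$$\sum_r\gamma_rI_rh_r\le H\sum_r\gamma_r\,0.9^{r-1}+45\sum_{r<2W}I_rg_r .\tag{6}$$
The first term on the right is $O(W)$. Indeed, $\gamma_r\le1/K$ for $r\le W/2$, and $0.9^r\le(8/9)^{W/4}\le1/K$ for $r>W/2$.

**One step.** Condition on the ancestors and pivots of step $r$, and assume $I_r=1$. A point $z\in S_r$ lies in $S_{r+1}$ with probability $e^{-a(z)}$, where $a(z)=\lambda_r\mu_{m^r}(c,z)$. Given that it does, the cuts form a Poisson process of smaller intensity.

The weight of $z$ increases only if $\pi(z)\in S_r$ and a cut separates $z$ from $\pi(z)$. By Lemma 3.4 and (2), this has conditional probability at most $w_b(z)$. Hence
$$\Xi=\sum_{z\in S_{r+1}}w_b(z,S_{r+1})e^{a(z)}\qquad\text{satisfies}\qquad\mathbf E\,\Xi\le2V_r .$$
Let $\nu$ be the distribution of the pivot given $S_{r+1}$. Jensen's inequality, as in the Donsker–Varadhan formula, gives
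$$\sum_z\nu(z)\ln\frac{w_b(z,S_{r+1})e^{a(z)}}{\nu(z)}\le\ln\Xi .$$
By Lemma 3.7, it follows that $\sum_z\nu(z)a(z)\le\ln\Xi-\ln V_{r+1}+2\Gamma$. Taking expectations,
$$\mathbf E[I_rg_r]\le2\Gamma+1+\mathbf E[I_r(\ln V_r-\ln V_{r+1})].$$
The sum of the terms $I_r(\ln V_r-\ln V_{r+1})$ telescopes. It is always at most $\ln N$, and on a good run it equals $\ln V_1-\ln V_{2W}$. By Lemma 3.6,
$$\mathbf E\sum_{r<2W}I_rg_r\le O(W\Gamma)+\mathbf E\big[\mathbf 1\{\text{good}\}(\ln V_1-\ln V_{2W})\big].\tag{7}$$

**Comparing branches.** Define the deterministic quantities
$$Q_b=\{z\in Z:\|z-c\|\le2L\rho_{(b-2)W}\},\qquad q_b=1+\sum_{z\in Q_b}w_b(z).$$
On a good run, $S_1\subseteq Q_b$. By Lemma 3.5 and (2), a sound trunk step of level at most $(b-2)W$ cuts $\pi(z)$ from $z$ with total probability at most $w_b(z)$. So $\mathbf E[\mathbf 1\{\text{good}\}V_1]\le2q_b$, and
$$\mathbf E[\mathbf 1\{\text{good}\}\ln V_1]\le\ln(3q_b).$$

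Each point of $Q_{b+3}$ is cut from $c$ by a sound step of level at most $bW$ with probability at most $2KL/A\le K^{-2}$. By Markov's inequality, with probability at least $1-2K^{-2}-N^{-2}$ the run is good and $S_{2W}$ contains at least half of the $w_b$-weight of $Q_{b+3}$. In that case, (2) and $V_{2W}\ge1$ give $V_{2W}\ge q_{b+3}/(4A^2)$. Since $q_{b+3}\le N+1$,
$$\mathbf E[\mathbf 1\{\text{good}\}\ln V_{2W}]\ge\ln q_{b+3}-O(\log K).$$

By (6) and (7), branch $b$ contributes at most $O(W\Gamma)+45(\ln q_b-\ln q_{b+3})$. Over consecutive branches, the differences $\ln q_b-\ln q_{b+3}$ sum to at most $3\ln(N+1)$. ∎

Lemma 3.3 is proved in Appendix A.2.

## 4 Lower bound

We now show that an algorithm must occasionally revise old cuts.

**Theorem 4.1.** *Let $p>1$ and $k=2n+1$. Suppose a randomized algorithm handles every insertion with one edit, and has competitive ratio at most $\alpha$ on every sequence of at most $k$ insertions in $\mathbb R^n$. Then $\alpha\ge n^{1-1/p}/32$.*

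*Proof.* We may assume $\alpha\le n$. Let $r_j=(16n^2)^{-j}$, and draw $y_j$ uniformly from $[r_{j+1},r_j-r_{j+1}]$, independently for $j=1,\dots,n$. Define
$$a^j=(y_1,\dots,y_{j-1},0,0,\dots,0),\qquad b^j=(y_1,\dots,y_{j-1},r_j,r_{j+1},\dots,r_{j+1}).$$
Insert $a^1,b^1,\dots,a^n,b^n,y$ in this order.

Let $\omega_j$ be the cut at the lowest common ancestor of $a^j$ and $b^j$ just after $b^j$ is inserted. It is independent of $y_j$. Every edit adds a leaf, so $\omega_j$ remains the cut at this ancestor. All later centers lie in the box with corners $a^j$ and $b^j$, so they reach this node. They all have $j$-th coordinate $y_j$.

Call $\omega_j$ *central* if it is $(j,\theta_j)$ with $2r_{j+1}\le\theta_j\le r_j-2r_{j+1}$. A noncentral cut separates $a^j$ from $a^j+2r_{j+1}\mathbf 1$, or it separates $b^j$ from $b^j-2r_{j+1}\mathbf 1$. When $b^j$ is inserted, each of these two test points is within $2nr_{j+1}$ of its own center and at least $r_j/2$ from all other centers. So each is misassigned with probability at most $4\alpha nr_{j+1}/r_j\le1/4$. Thus $\omega_j$ is central with probability at least $1/2$.

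Put $\zeta=r_{n+1}$ and $x^\pm=y\pm\zeta\mathbf 1$. Let $F_j$ be the event that $\omega_j$ is central and
$$y_j\in(\theta_j,\theta_j+\zeta)\ \text{ if }\theta_j\ge r_j/2,\qquad y_j\in(\theta_j-\zeta,\theta_j)\ \text{ otherwise}.$$
Then $\Pr F_j\ge\zeta/(2r_j)$.

In the first case, $\omega_j$ separates $x^-$ from $b^j$ and from all later centers. The final tree therefore assigns $x^-$ to $a^j$ or to an earlier center, at cost at least $r_j/4$. The second case is symmetric, with $x^+$ in place of $x^-$. Since the $r_j$ decrease geometrically, the total cost of $x^+$ and $x^-$ is at least
$$\max_j\mathbf 1\{F_j\}\,r_j/4\ \ge\ \sum_j\mathbf 1\{F_j\}\,r_j/8 .$$
Its expectation is at least $n\zeta/16$. By assumption, it is at most $2\alpha\zeta n^{1/p}$. ∎

## 5 Dynamic algorithm

Let $C_t$ be the set of centers after request $t$, starting from the empty set, and let $k_t=|C_t|$. In asymptotic bounds, read $k_t$ as $\max\{k_t,16\}$.

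**Theorem 5.1.** *For every $1\le p<\infty$ and $\varepsilon\in(0,1)$, there is an algorithm that maintains a threshold tree for $C_t$ with the following guarantees at every request $t$.*

1. *The competitive ratio for $k$-medians under $\ell_p$ is $(2p/\varepsilon)^{O(1)}\log k_t\log\log k_t$.*
2. *The expected recourse is at most $1+\varepsilon$.*
3. *If the distances between distinct inserted centers lie in a known range $[1,\Phi]$, the expected update time is $O_{p,\varepsilon}(d\log k_t\log^3(k_t\Phi))$.*

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$, there is an algorithm that maintains a threshold tree for $C_t$ with $k$-means ratio $O_\varepsilon(k_t\log^4k_t)$ and expected recourse at most $1+\varepsilon$ at every request.*

The key fact is that a new center barely disturbs the tree on the old centers. We prove it in Appendix B.1.

**Lemma 5.3.** *Append a point $y$ to $Z$, keeping the seed. Let $R$ be the least number of moves that turns the old tree for $Z$ into the new tree with the leaf $y$ removed. Then*
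$$\mathbf E[R\,\mathbf 1\{\text{both runs are good}\}]=O(W/\Gamma).$$

**Phases.** Let $J=\lceil8/\varepsilon\rceil$, and draw $\xi,\xi'$ independently and uniformly from $[0,1)$. Call the integers $\lfloor2^{J(i+\xi)}\rfloor$, $i\ge0$, *marks*. Let $\kappa$ be the last mark that the number of centers has equaled, or $1$ if there is none. Put $P=J2^{J+1}\kappa$.

A new phase begins at request $t$ if $\kappa$ changes or $t\equiv\lfloor\xi'P\rfloor\pmod P$. We then set $Z=C_t$ and $N=2P+\lceil p\rceil+N_0$, and draw a new seed.

We always have $k_t\le2^{J+1}\kappa$ and $\kappa\le2^J(k_t+1)$. A phase has at most $P$ requests. Hence $|Z|\le N$ and $L=O(\log(pk_t)+1/\varepsilon)$.

**Insert.** Add the center to $C$. If it is not already in $Z$, append it to $Z$.

**Delete.** Remove the center from $C$, but keep it in $Z$.

**Rebuild.** Whenever the run on some prefix of $Z$ is not good, draw new seeds until the runs on all prefixes are good.

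After each request, we output the tree of Section 2.

*Proof of Theorem 5.1.* The phases do not depend on the seeds. Given the phases, the seed in use is the first in an independent sequence whose runs on all current prefixes are good. It is therefore distributed as a fresh seed conditioned on this event. By Lemma 3.6, the conditioning costs at most a factor $2$ in the expectation of any nonnegative quantity. Theorem 3.1 now gives the ratio
$$O(p^2L\Gamma)=O\big(p^3\varepsilon^{-1}L\log(pL)\big),$$
which proves part 1.

Every request adds or removes one leaf. We bound the additional moves. Any two trees on the same $k$ leaves are at most $k$ moves apart (Appendix B.1).

- An integer $k\ge1$ is a mark with probability at most $\log_2(1+1/k)/J\le2/(Jk)$. Given $\xi$, the congruence holds with probability $1/P\le1/(Jk_t)$. So new phases contribute at most $3/J$ expected moves.
- Within a phase, a request causes a rebuild with probability at most $2N^{-2}$. This contributes at most $2/N\le1/J$.
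- Otherwise, moves are needed only when a point is appended to $Z$. Removing the same leaves from two trees cannot increase the number of moves between them, since each move induces at most one move on the remaining leaves. By Lemma 5.3, this case contributes $O(W/\Gamma)\le\varepsilon/2$ when $C_0$ is large enough.

The total is at most $\varepsilon$, which proves part 2. Part 3 is proved in Appendix B.2. ∎

Theorem 5.2 is proved in Appendix C.

## A Proofs in Section 3

### A.1 Proofs in Section 3.1

*Proof of Lemma 3.4.* We claim that all real $a,b$ satisfy
$$|a-b/(2p)|^p\le e^{-1/4}|a|^p+2\sqrt e\,|\psi(a)-\psi(b)|.$$
We may assume $M=\max\{|a|,|b|\}>0$. If $|\psi(a)-\psi(b)|\le M^p/2$, then $b/a\in[1/2,2]$, and the left side is at most $(1-1/(4p))^p|a|^p$. Otherwise, the left side is at most $(1+1/(2p))^pM^p\le2\sqrt e\,|\psi(a)-\psi(b)|$.

Apply the claim with $a=z_i-m_i^-$ and $b=z_i^*-m_i^-$, sum over $i$, and multiply by $\lambda_s=\frac98\lambda_{s^-}$. This gives (5).

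At sufficiently low trunk levels the anchor is $z_1$, and $\lambda_j\|z-z_1\|^p\le H$. Since $0.9H+4L=H$, inequalities (3) and (5) preserve this bound along the ancestors of a sound step. The remaining two bounds follow from (3) at the predecessor and from (1). ∎

*Proof of Lemma 3.5.* If $\|x-z\|>\rho_s/p$, the bound exceeds $1$. Otherwise Lemma 3.4 gives $\|x-m\|\le(1+1/p)H^{1/p}\rho_s$. By (1), the expected number of separating cuts is at most $epH\|x-z\|/\rho_s$. Finally, $(8/9)^{1/p}\le1-1/(9p)$, so
$$\sum_{s\text{ of level at most }j}1/\rho_s\le27p/\rho_j.\tag{8}$$
The second claim follows because $81p^2H\le K$. ∎

To prove Lemma 3.6, we need a bound on close cuts. For a subset $S$ of an input cell with anchor $m$, let $\operatorname{Bad}(S)$ be the set of all cuts that split $S$ and are close to a point of $S$.

**Lemma A.1.** *Let $\eta\le1/(2p)$. If step $s$ is sound and $y,z\in S$ are distinct, then*
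$$\lambda_s\mu_m\big(\operatorname{Bad}(S)\setminus\operatorname{Bad}(S\setminus\{y\})\big)\le O(pH)\min\{\eta,\|y-z\|/\rho_s\}.$$
*Over all sound steps at which $y$ and $z$ share an input cell, the right side sums to $O(p^2H\eta\log(L/\eta))$.*

*Proof.* In coordinate $i$, use the variable $\psi(\theta-m_i)$, so that $\mu_m$ becomes Lebesgue measure. The cuts close to a point $a$ form the interval with endpoints $(1\pm\eta)^{-p}\psi(a_i-m_i)$. Its length is at most $3p\eta|a_i-m_i|^p$.

A cut in the set difference is of one of two types.

First, it may split $S\setminus\{y\}$. Then it is close to $y$ but not to $z$. Comparing the endpoints of the two intervals, such cuts have measure at most $\min\{3p\eta\|y-m\|^p,\ 3\mu_m(y,z)\}$.

Second, it may separate $y$ from all of $S\setminus\{y\}$. Such cuts have measure at most $\mu_m(y,z)$. Moreover, a cut of this type in coordinate $i$ is close either to $y$ or to the point of $S\setminus\{y\}$ nearest to $y$ in that coordinate. That point's coordinate lies between $y_i$ and $z_i$. So these cuts also have measure at most $6p\eta(\|y-m\|^p+\|z-m\|^p)$.

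Lemma 3.4 now gives the first claim. For the second, we have $\|y-z\|/\rho_s\le3L$ at every step in the sum. So $O(p\log(L/\eta))$ of these steps have $\|y-z\|/\rho_s\ge\eta$. By (8), the values $\|y-z\|/\rho_s$ at the other steps sum to $O(p\eta)$. ∎

*Proof of Lemma 3.6.* Fix a prefix. Condition (G1) holds at all sufficiently low trunk levels. So if the run is not good, then (G1) or (G2) fails at a sound step.

Suppose a pair $z,z'$ violates (G1) at a sound step $s$. Lemma 3.4 forces $\rho_s/(80p)<\|z-z'\|\le3L\rho_s$, which leaves $O(p\log(pL))$ possible steps. At each of them, a violation requires $\Pi_s$ to avoid a set of intensity greater than $L/2$. This has probability at most $N^{-10}$.

For (G2), build each cell one point at a time, and apply Lemma A.1 with $z$ its oldest point. The expected number of violating cuts at sound steps is $O(N^2p^2H\eta\log(L/\eta))$.

Summing over pairs and prefixes and using $p\le N$, the total failure probability is $O(N^{-5}\log^2N)\le N^{-2}$. ∎

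### A.2 Proof of Lemma 3.3

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ and a measurable $F\ge0$,
$$\mathbf E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\mathbf E\,F(\omega,\Pi+\delta_\omega)\,\nu(d\omega).$$

Condition on the steps scheduled before $s$ and on the pivots of $s$, and assume $\mathcal E_s$. By (G2), on a good run the cut at which the tree separates $x$ from $c$ in step $s$ belongs to $\Omega_s$. By the Mecke formula, it suffices to add one fixed timestamped cut $\omega\in\Omega_s$ to step $s$ and prove the following. The expected cost of $x$, on the event $\mathcal F$ that the run is good and the tree separates $x$ from $c$ at $\omega$, is $O(L^{1/p}\sigma_s\varphi_s(\omega))$.

If there is no fallback center, then $\mathcal F$ is impossible. Otherwise let $f$ be the fallback center, and put $M=\|x-f\|$. On $\mathcal F$, the centers $\mathcal T(x)$ and $f$ share a leaf when $s$ begins, so $\|\mathcal T(x)-f\|\le2L^{1/p}\sigma_s$.

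Suppose $\mathcal F$ holds and $\|\mathcal T(x)-f\|>2L^{1/p}\rho_j$. By (3), the tree separates these two centers no later than the first scheduled step of level $j$. All steps up to that one have level at most $j$. The separating cut also separates $x$ from $f$. It belongs to step $s$ or a later step, and it is not $\omega$. By Lemma 3.5, this has probability at most $KM/\rho_j$.

Choosing the least $j$ with $2L^{1/p}\rho_j\le a$ gives
$$\Pr\{\mathcal F,\ \|\mathcal T(x)-f\|>a\}\le3L^{1/p}KM/a .$$
Now use $\int_0^R\min\{1,\beta/a\}\,da\le\min\{R,2\sqrt{\beta R}\}$ with $R=2L^{1/p}\sigma_s$. We obtain
$$\mathbf E[\mathbf 1\{\mathcal F\}\,\|\mathcal T(x)-f\|]=O(L^{1/p}\sigma_s\varphi_s(\omega)).$$
The remaining term $M$ obeys the same bound. If $\varphi_s(\omega)=1$, then $M\le D+2L^{1/p}\sigma_s\le3L^{1/p}\sigma_s$. Otherwise $M\le\sigma_s$, and so $M\le\sqrt{M\sigma_s}$. This proves the first claim.

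For the second claim, fix $\omega$, and let $s^*$ be the last early step with $\varphi_{s^*}(\omega)>0$. The leaf of $c$ only loses centers, so $M_s(\omega)\le M_{s^*}(\omega)\le3L\sigma_{s^*}$ for all $s$ up to $s^*$. Hence
$$\varphi_s(\omega)^p\le\min\big\{1,\ (3KL)^{p/2}(8/9)^{(\ell(s^*)-\ell(s))/2}\big\}.$$
Over the possible values of $\ell(s)$, the right side sums to $O(p\log(KL))=O(W)$. The steps with a given value $\ell(s)=\ell$ have level at most $\ell+1$. By (8), their weights $\gamma_s$ sum to $O(p)$. ∎

## B Dynamic algorithm implementation and analysis

### B.1 Recourse

The *time* of a cut is its step and timestamp, ordered by the schedule. Let $\operatorname{sep}(z,z')$ be the first time at which a cut of an input cell containing both points separates them. This is the time of their lowest common ancestor.

For $z\ne z_1$, the *guardian* of $z$ is the older point $z'$ that maximizes $\operatorname{sep}(z,z')$, with ties broken in favor of the oldest. The *record* of $z$ consists of its guardian, this time, and this cut.

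The records determine the tree. Indeed, the nodes whose oldest leaf is $z'$ form a path ending at $z'$. The subtrees hanging from this path correspond, in time order, to the points whose guardian is $z'$.

Changing the record of $z$ is one move. The new guardian is older than $z$, so it lies outside the subtree being moved. Thus the number of moves between two trees is at most the number of records in which they differ. The same description applies to arbitrary trees, with depths as times. So any two trees on the same $k$ leaves are at most $k$ moves apart.

*Proof of Lemma 5.3.* The point $y$ is the youngest, so it changes no weight or partial sum of an old point. The cells and anchors of old points can therefore change only if $y$ becomes the pivot of a cell that contains old points. Call this a *takeover*. The trunk has no takeovers.

Replace the old branches by the new ones, one at a time, restricting all cells to the old points. Each intermediate system defines a tree. We bound the number of records that change when branch $b$ is replaced.

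Suppose the first takeover in branch $b$ is at a sound step $s$, in the cell $S\cup\{y\}$. Call $s$ and the later steps of this branch the *tail*. Condition on the randomness of the ancestors of $s$ and on the variables $U_{s,\cdot}$. Only pairs inside $S$ can change their separation time or cut, so only records of points in $S$ can change.

**Claim.** *For $z\in S$, the conditional probability that both runs are good and the record of $z$ changes is at most $w_b(z,S)$.*

We may assume $w_b(z,S)<1$. Then $\pi(z)\in S$, and $\beta:=\sqrt{\delta(z)/\rho_{bW}}<K^{-2}$.

Let $z^\circ$ be the guardian of $z$ when the tail is ignored in the definition of $\operatorname{sep}$. No step outside the tail depends on the tail, so $z^\circ$ is independent of the tail's Poisson processes. Restoring the tail can only decrease separation times. Hence, if neither version of the tail cuts $z^\circ$ from $z$, the record of $z$ is the same in both versions.

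Let $j$ be the least level with $\rho_j\le\beta\rho_{bW}$. Then $j>bW$. No ancestor of $s$ cuts $\pi(z)$ from $z$. By Lemma 3.5, the other sound steps outside the tail of level at most $j$ do so with total probability at most
$$K\delta(z)/\rho_j\le\tfrac98K\beta.$$

Suppose none of them does and both runs are good. With the tail ignored, $\pi(z)$ stays with $z$ through the first scheduled step of level $j$. By maximality, so does $z^\circ$. That step and its ancestors lie outside the tail, so $z$ and $z^\circ$ share one of its output cells. By (3), $\|z-z^\circ\|\le2L\rho_j$.

By Lemma 3.5 again, the probability that $z^\circ$ is this close and a sound step in either version of the tail cuts it from $z$ is at most
$$2K\cdot2L\rho_j/\rho_{bW}\le4KL\beta.$$
The two bounds sum to at most $K^2\beta=w_b(z,S)$. This proves the claim.

Given the takeover, the expected number of changed records is therefore at most $V_b(S)$. Given the ancestors of $s$, the takeover has probability at most $w_b(y,S\cup\{y\})/(\Gamma V_b(S))$. The product is $w_b(y,S\cup\{y\})/\Gamma$.

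The weight $w_b(y,S\cup\{y\})$ equals $w_b(y)$ unless an ancestor of $s$ cuts $\pi(y)$ from $y$. By Lemma 3.5 and (2), step $s$ therefore contributes at most $2w_b(y)/\Gamma$ in expectation.

Finally, $y$ can share a cell with an old point at a sound step of branch $b$ only if $\delta(y)\le2L\rho_{(b-2)W}=2LA^2\rho_{bW}$. The ratio $\delta(y)/\rho_{bW}$ changes by the factor $A\ge K^4$ from one branch to the next. Hence
$$\sum_{b:\ \delta(y)\le2L\rho_{(b-2)W}}w_b(y)=O(1).\tag{9}$$
Each branch has $2W$ steps, so the total is $O(W/\Gamma)$. ∎

### B.2 Efficient implementation

Fix $p$ and $\varepsilon$. We use the real RAM, with unit cost for powers and for sampling standard distributions. We make three adjustments to the algorithm.

**Finitely many steps.** Let $b_0$ be the largest index with $\rho_{b_0W}\ge\Phi$, and let $b_1$ be the smallest with $2L\rho_{b_1W}<1$. Keep only the steps scheduled after branch $b_0$, up to the end of branch $b_1$. There are $\Lambda=O(\log(L\Phi))$ of them.

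The earlier steps receive no cuts. They satisfy (G1) automatically, because $\lambda_s\mu_m(z,z')\le2$ there. By (3), the later steps have nothing left to separate in the tree. The level $j$ used in the claim of Appendix B.1 has $\rho_j>1$, so it is retained. The proofs are therefore unaffected.

**A minimum weight.** Replace $w_b(z)$ by $\min\{1,w_b(z)+1/\Lambda\}$. This preserves (2) and the claim of Appendix B.1. It adds at most $1$ to (9).

**Approximate neighbors.** The proofs allow $\pi(z)$ to be any older point chosen independently of the seed, except in (9). If $\delta^*(y)$ is the true distance from $y$ to the nearest older point, the sum in (9) should range over $\delta^*(y)\le2L\rho_{(b-2)W}$. It is then $O(1+\log_A(\delta(y)/\delta^*(y)))$.

Maintain an independent auxiliary trunk up to level $b_1W$, and resample it whenever (G1) fails. When $y$ arrives, let $\pi(y)$ be the oldest point in the last auxiliary input cell that $y$ shares with an older point. By (3) and Lemma 3.5,
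$$\Pr\{\delta(y)>2L\rho_j\}\le2K\delta^*(y)/\rho_j .$$
So $\mathbf E\ln(\delta(y)/\delta^*(y))=O(\log K)$, and (9) holds in expectation.

**Running time.** At a sound step, offsets with $|u|>H^{1/p}\rho_s$ split no cell, so we do not generate them. In expectation, $2dH$ offsets remain per step.

The *signature* of a point has one bit for each remaining offset, in time order. The bit gives the point's side of the corresponding cut of its cell. The output tree is the compressed binary trie of the signatures of the current centers. A signature can be inserted or deleted in time linear in its length.

Each cell stores its anchor, its total weight, its members in order of age, and a trie of its output cells. For each cut, it also stores whether the cut splits the cell and whether it is close to a member. Passing one point through all steps, including the tests of (G1) and (G2), takes expected time $O(dH\Lambda)$.

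After a takeover in a cell $S$, we pass the points of $S$ through the tail again and update their signatures. Given the Poisson processes and the cell, a takeover has probability at most $1/V_b(S)\le\Lambda/|S|$. So an insertion reprocesses $O(\Lambda^2)$ points in expectation and takes expected time $O(dH\Lambda^3)$.

A new phase replays $k_t$ insertions and has probability $O(1/k_t)$. A rebuild replays at most $N$ insertions and has probability $O(N^{-2})$. Each needs $O(1)$ seeds in expectation. The expected update time is thus $O(dH\Lambda^3)=O(d\log k_t\log^3(k_t\Phi))$. ∎

## C Dynamic explainable $k$-means

*Proof of Theorem 5.2.* Run the algorithm with $p=2$ and the same phases, but with the trunk only. Set $\eta=c_1/(JNL^2)$ for a small absolute constant $c_1$. Note that $N=O_\varepsilon(k_t)$ and $\log(L/\eta)=O(L)$.

**Recourse.** There are no takeovers, so moves occur only at new phases and rebuilds. As in Lemma 3.6, condition (G1) fails on some prefix with probability at most $N^{-2}$.

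When $y$ is appended, a new violation of (G2) lies in $\operatorname{Bad}(S\cup\{y\})\setminus\operatorname{Bad}(S)$, where $S\cup\{y\}$ is an input cell. Let $z$ be an older point in the cell of $y$ at the last sound step where $y$ is not alone. Trunk cells are nested, so Lemma A.1 applies with this same $z$ at all relevant steps. The expected number of new violations at sound steps is $O(H\eta\log(L/\eta))\le1/(JN)$.

Thus all prefixes are good with probability at least $1/2$, and conditioning again costs at most a factor $2$. A request causes a rebuild with probability at most $2/(JN)+2/N^2$, at a cost of at most $N$ moves. Including new phases, the expected recourse is at most $1+6/J\le1+\varepsilon$.

**Approximation.** We follow Appendix A.2 with squared distances. For any $x$ and $z$, a cut that separates them and is not close to $z$ has $|\theta-m_i|\le|x_i-z_i|/\eta$. At level $j$, such cuts in coordinate $i$ have intensity density at most $2\lambda_j|x_i-z_i|/\eta$. Their total intensity is therefore at most
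$$2\lambda_j\|x-z\|^2/\eta.\tag{10}$$

Let $c$ be the center nearest to $x$, and let $D=\|x-c\|>0$. Call level $j$ early if $\rho_{j-1}\ge D$. If $x$ stays with $c$ through all early levels, its cost on a good run is $O(LD^2)$.

Otherwise, use the Mecke formula to fix the cut $\omega$ that separates $x$ from $c$ at an early level $j$. Define $\mathcal F$ as in Appendix A.2, and let $f$ be the fallback center, at distance $M_j(\omega)$ from $x$.

If $\mathcal F$ holds and $\|\mathcal T(x)-f\|^2>4L/\lambda_{j'}$, then another cut, at a level between $j$ and $j'$, splits the cell of $f$ and separates $x$ from $f$. By (G2), this cut is not close to $f$. Summing (10) over levels gives
$$\Pr\{\mathcal F,\ \|\mathcal T(x)-f\|^2>a\}=O\Big(\frac{L\,M_j(\omega)^2}{\eta\,a}\Big).$$
On $\mathcal F$, both $\|\mathcal T(x)-f\|^2$ and $M_j(\omega)^2$ are $O(L/\lambda_j)$. Integrating as before, the expected cost on $\mathcal F$ is $O(L/\lambda_j)\,\varphi_j(\omega)$, where
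$$\varphi_j(\omega)=\min\Big\{1,\sqrt{\lambda_jM_j(\omega)^2/\eta}\Big\}.$$
Again, $\varphi_j(\omega)=0$ if there is no fallback center or (G1) has already failed.

Let $j^*$ be the last early level with $\varphi_{j^*}(\omega)>0$. For $j\le j^*$ we have $M_j(\omega)^2\le M_{j^*}(\omega)^2=O(L/\lambda_{j^*})$. So $\sum_j\varphi_j(\omega)=O(\log(L/\eta))=O(L)$.

Integrate over $\omega$ using the density bound that precedes (10). The expected cost of $x$ is
$$O(L^2/\eta)\,D^2=O_\varepsilon(k_t\log^4k_t)\,D^2 .\qquad∎$$
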